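\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{SpecMuon with Spectral Profiles: Alignment-Free Linear Convergence in Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SpecMuon optimizer of Lu, Zhang and Lin couples orthogonalized updates with mode-wise scalar auxiliary variables. Its linear rate under the Polyak--\L{}ojasiewicz (PL) condition contains an uncontrolled alignment factor and requires the smoothness constant $L$. We first bound this factor under an explicit condition on the parameters. With $q$ of $d$ singular modes retained, its worst-case order is exactly $\min\{1/q,q/d\}$, and without a condition on the parameters the iteration can stall. We then remove the factor by choosing the mode-wise step parameters adaptively. After a one-time cost polynomial in $d$, the resulting method reduces the optimality gap by a fraction $(1-\varepsilon)\mu/L$ per step, where $\mu$ is the PL constant. This holds simultaneously for every unitarily invariant norm in which $L$ and $\mu$ may be measured, and the method knows neither the constants nor the norm. Finally, we determine the price of not knowing the norm over short runs. For $L/\mu=\log d$, the best deterministic first-order method needs $(L/\mu)(\log d)^{2-o(1)}$ queries to halve the gap, and SpecMuon with an adaptive rank attains this up to powers of $\log\log d$.
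\end{abstract}

\section{Introduction}
Neural networks are now widely used to solve differential equations and to learn solution operators. Their parameters are matrices, and their losses can have very different curvature along updates of different rank. The speed of a first-order method therefore depends on how it distributes a step among the singular directions of the gradient.

Muon \cite{muon} gives all of these directions the same weight, which is steepest descent in the spectral norm \cite{bn}. Scalar auxiliary variable (SAV) schemes \cite{sav} and their relaxed form (RSAV) \cite{rsav,lsz} instead regulate the length of the step through an energy law. Lu, Zhang and Lin \cite{spec} combined the two ideas in SpecMuon. Their main theorem gives a linear rate proportional to $c_0\mu/L$ in the Frobenius norm, where $c_0$ is the squared cosine between the auxiliary variables and the singular values.

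This result leaves three issues open. The number $c_0$ changes with the iterate, and no lower bound for it is proved. The step rule requires $L$. And the Frobenius norm may describe the loss poorly, since condition numbers in different matrix norms can differ by powers of the dimension. The authors of \cite{spec} ask for sharper rates under weaker assumptions and for an adaptive choice of the retained modes.

We address these issues by letting a finite list of step shapes compete, each with its own curvature estimate. Our contributions are the following.
\begin{itemize}
\item \textbf{The Original Step Rule:} We prove a uniform lower bound on $c_0$ (Theorem~\ref{thm:fixed}). Its dependence on the rank is sharp, and its hypothesis on the parameters cannot be dropped (Theorems~\ref{thm:sharp} and~\ref{thm:stall}).
\item \textbf{Algorithm and Main Theorem:} With adaptive step parameters, SpecMuon attains the steepest-descent rate $\mu/L$ of the best unitarily invariant norm, up to a factor arbitrarily close to one (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The rate contains no alignment, rank or logarithmic factor.
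\item \textbf{Optimality:} Over short runs, every deterministic first-order method that does not know the norm loses a factor $(\log d)^{2-o(1)}$, and our method matches this (Theorem~\ref{thm:lower}).
\end{itemize}

Section~2 recalls Muon, RSAV and related results. Section~3 gives the algorithm and its analysis. Section~4 contains examples and lower bounds, and Section~5 concludes.

\section{Background and Related Work}
As in the analysis of \cite{spec}, we minimize a differentiable loss $f$ of one matrix $W\in\mathbb R^{m\times n}$, with exact gradients and no momentum. Let $d=\min\{m,n\}\ge2$, $f_*=\inf f$ and $f_k=f(W^k)$. Logarithms are to base $2$ unless a base is shown.

\subsection{Muon and unitarily invariant norms}
Write the singular value decomposition (SVD) of the gradient as
\[
G=\sum_{i=1}^d\sigma_iQ_i,\qquad Q_i=u_iv_i^\top,\qquad \sigma_1\ge\dots\ge\sigma_d\ge0 .
\]
Muon with rank budget $q$ moves along $-\sum_{i\le q}Q_i$.

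Throughout, $\|\cdot\|$ is a unitarily invariant norm and $\|\cdot\|_*$ is its dual. Examples are the Schatten norms $\|G\|_{S_p}=\|\sigma\|_p$ and the Ky Fan norms $\|G\|_{(q)}=\sum_{i\le q}\sigma_i$. For $s\in\mathbb R^d_+$, let $\|s\|$ be the norm of a matrix with singular values $s$. Let $\one_q$ consist of $q$ ones followed by zeros. We use three standard facts.
\begin{enumerate}
\item[(F1)] $\|G\|_*=\ip{\sigma}{s}$ for some nonincreasing $s\ge0$ with $\|s\|=1$, and $\ip\sigma s\le\|G\|_*\|s\|$ for all $s\ge0$ \cite[Ch.~IV]{bhatia}.
\item[(F2)] $\|s\|\le\|s'\|$ if $0\le s\le s'$. The same holds if $s,s'\ge0$ are nonincreasing and every partial sum of $s$ is at most that of $s'$ \cite[Ch.~IV]{bhatia}.
\item[(F3)] Let $2\le p<\infty$ and $p'=p/(p-1)$. For vector and Schatten norms, $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth and $\frac12\|\cdot\|_{p'}^2$ is $\frac1{p-1}$-strongly convex, each in its own norm \cite{bcl}.
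\end{enumerate}

Linear rates for Muon-type methods are known when the geometry is prescribed. PolarGrad \cite{polar} has a Frobenius-norm rate that depends on the rank of the gradient, and Qian and Richt\'arik \cite{qr} treat given layer-wise norms. General spectral shapings are analyzed under a sufficient-descent condition in \cite{freon}, and rank-$q$ updates under a bound on the spectral tail in \cite{numuon}.

Two works are closer in aim. Massena et al.\ \cite{smuon} select a Schatten exponent during training from a one-step surrogate model. Multidimensional backtracking \cite{mdb} competes with the best diagonal preconditioner, up to a factor of order the square root of the dimension. Neither gives a rate for the class of all unitarily invariant norms.

\subsection{Mode-wise RSAV and SpecMuon}
Fix a shift $\kappa$ and a tolerance $\psi\in(0,1)$. Put $E^k=\sqrt{f_k+\kappa}$ and $r_i^0=E^0$. Given step parameters $\eta_i\ge0$, the predictor and the update are
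\begin{equation}\label{eq:step}
\tilde r_i=\frac{r_i^k}{1+\eta_i\sigma_i/(2(E^k)^2)},\qquad
s_i=\frac{\eta_i\tilde r_i}{E^k},\qquad
W^{k+1}=W^k-\sum_is_iQ_i .
\end{equation}
We omit the index $k$ from quantities that belong to a single step. A mode that is not retained has $\eta_i=0$. As in \cite{spec}, modes with $\sigma_i=0$ are never retained.

The dissipation of mode $i$ is $D_i=2\tilde r_i(r_i^k-\tilde r_i)$. The relaxation sets $r_i^{k+1}=\xi\tilde r_i+(1-\xi)E^{k+1}$, with the smallest $\xi\in[0,1]$ such that
\[
(r_i^{k+1})^2\le\tilde r_i^2+(\tilde r_i-r_i^k)^2+\psi D_i .
\]
The right-hand side equals $(r_i^k)^2-(1-\psi)D_i$ and is at least $\tilde r_i^2$. Hence, as in \cite{lsz},
\begin{equation}\label{eq:relax}
(r_i^{k+1})^2=\min\bigl\{(E^{k+1})^2,\ (r_i^k)^2-(1-\psi)D_i\bigr\}.
\end{equation}
We apply \eqref{eq:relax} to all modes, including those not retained.

In \cite{spec}, the retained modes $i\le q$ share one parameter $\eta>0$. The convergence proof there takes $\eta=\tau E^k\sum\tilde r_i\sigma_i/(L\sum\tilde r_i^2)$, with sums over the retained modes. This is an equation for $\eta$, equivalent to
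\begin{equation}\label{eq:rule}
L\|s\|_2^2=\tau P,\qquad P:=\ip\sigma s .
\end{equation}
The alignment factor is $c_0=P^2/(\|s\|_2^2\|G\|_F^2)$. The argument of \cite{spec} yields the rate $\tau(2-\tau)c_0\mu/L$, and we compare with this value. The rate printed there has an extra factor $2\sqrt{f_*+\kappa}$, which does not arise when \eqref{eq:rule} is substituted; see \eqref{eq:dec}.

\section{Methodology}
A \emph{profile} is a vector $\pi$ with $1=\pi_1\ge\dots\ge\pi_d\ge0$. We keep \eqref{eq:step}--\eqref{eq:relax} and take $\eta_i$ proportional to $\pi_i$. The profile $\one_q$ gives the original SpecMuon step of rank $q$.

\subsection{Adaptive SpecMuon Algorithm}
Let $\Pi$ be a dictionary of $M$ profiles. Each carries a curvature estimate $\lambda_\pi$, and the method tries the profile that promises the largest decrease. The acceptance test is Armijo's \cite{armijo}. Raising an estimate after a failure and lowering it after a success is also classical \cite{nesterov}.

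\begin{algorithm}[h]
\caption{Adaptive SpecMuon}\label{alg}
\begin{algorithmic}[1]
\Require $W^0$, dictionary $\Pi$, base $b\in(1,2]$, initial estimate $\lambda_0>0$, shift $\kappa$, $\psi\in[\frac12,1)$
\State $r_i^0\gets E^0$ for all $i$, and $\lambda_\pi\gets\lambda_0$ for all $\pi\in\Pi$
\For{$k=0,1,\dots$}
\State Compute the SVD of $G^k=\nabla f(W^k)$; stop if $G^k=0$
\Repeat
\State Choose $\pi\in\Pi$ maximizing $A=\ip\sigma\pi^2/\lambda_\pi$
\State Form $W^{k+1}$ by \eqref{eq:step}, with $\eta_i=\ip\sigma\pi\,\pi_i/\lambda_\pi$ for $\sigma_i>0$
\State Accept if $f(W^{k+1})\le f_k-\frac12\ip\sigma s$; otherwise $\lambda_\pi\gets b\lambda_\pi$
\Until{the trial is accepted}
\State Relax by \eqref{eq:relax}, and multiply every $\lambda_\pi$ by $b^{-(b-1)/M}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computational efficiency}
An iteration uses one gradient, one full SVD and $O(Md)$ operations to form the products $\ip\sigma\pi$. Each trial uses one loss value. We therefore want a small dictionary that contains a good direction for every norm. The \emph{distortion} of $\Pi$ in $\|\cdot\|$ is the least $\Gamma$ such that
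\begin{equation}\label{eq:dist}
\|G\|_*^2\le\Gamma\,\max_{\pi\in\Pi}\frac{\ip{\sigma}\pi^2}{\|\pi\|^2}\qquad\text{for all }G .
\end{equation}

The \emph{flat dictionary} is $\Pi_{\rm flat}=\{\one_{2^j}:0\le j\le\log d\}$. With it, Algorithm~\ref{alg} adapts only the rank and the common step parameter.

To define the \emph{graded dictionaries}, let $J=\lceil\log_bd\rceil$. For a word $e\in\{0,1\}^J$, let $F_e$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ with
\[
F_e(b^j)\ge b^{e_1+\dots+e_j}\qquad(0\le j\le J).
\]
The identity function satisfies these constraints, so $F_e(0)=0$ and $F_e(1)=1$. Hence $\pi^e_i=F_e(i)-F_e(i-1)$ is a profile. For an integer $1\le w\le J$, let $\Pi_{b,w}$ consist of those $\pi^e$ for which, for some integer $1\le g\le\lceil J/w\rceil$,
\begin{equation}\label{eq:word}
e_j=1\ \text{ for }j\le(g-1)w,\qquad e_j=0\ \text{ for }j>gw .
\end{equation}
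Geometric rounding of this kind is a known tool for symmetric norms \cite{andoni,cs}.

\begin{lemma}[Size and distortion]\label{lem:dict}
The following hold in every unitarily invariant norm.
\begin{enumerate}
\item[(i)] $\Pi_{\rm flat}$ has $M=\lfloor\log d\rfloor+1$ and $\Gamma\le M^2$. In the Frobenius norm, $\Gamma\le2M$.
\item[(ii)] $\Pi_{b,w}$ has $M\le\lceil J/w\rceil2^w$ and $\Gamma\le b^4\lceil J/w\rceil^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $M$ follow by counting. Let $G\ne0$, take $s$ from (F1), and put $\alpha=\max_\pi\ip\sigma\pi/\|\pi\|$.

(i) The indices $2^j\le i<2^{j+1}$ contribute at most $s_{2^j}\ip\sigma{\one_{2^j}}$ to $\ip\sigma s$. Thus
\[
\|G\|_*\le\alpha\sum_j\|s_{2^j}\one_{2^j}\| .
\]
Each of the $M$ terms is at most $\|s\|=1$ by (F2). In the Frobenius norm their squares add up to $\sum_j2^js_{2^j}^2\le2\|s\|_2^2$, so their sum is at most $\sqrt{2M}$.

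(ii) Write $s=\sum_q(s_q-s_{q+1})\one_q$ with $s_{d+1}=0$. Partition the indices $q$ into $\lceil J/w\rceil$ groups, with group $g$ contained in $[b^{(g-1)w},b^{gw}]$. The part $s'$ of this sum belonging to some group $g$ satisfies
\[
\ip\sigma{s'}\ge\|G\|_*/\lceil J/w\rceil,\qquad\|s'\|\le1 .
\]
Rescale $s'$ to $\hat s=\sum_qa_q\one_q$ with $\sum_qa_q=1$. The partial sums of $\hat s$ are the values at the integers of the concave function $F(t)=\sum_qa_q\min\{t,q\}$.

We have $F(1)=1$ and $F(t)\le F(bt)\le bF(t)$. Therefore $e_1+\dots+e_j=\lfloor\log_bF(b^j)\rfloor$ defines a binary word. It satisfies \eqref{eq:word}, because $F(t)=t$ for $t\le b^{(g-1)w}$ and $F$ is constant for $t\ge b^{gw}$. By minimality $F_e\le F$, so $\|\pi^e\|\le\|\hat s\|$ by (F2). For $b^j\le t\le b^{j+1}$ and $0\le j\le J$,
\[
F_e(t)\ge F_e(b^j)\ge F(b^j)/b\ge F(t)/b^2 .
\]
Since $\sigma$ is nonincreasing, summation by parts gives $\ip\sigma{\pi^e}\ge\ip\sigma{\hat s}/b^2$. Hence $\alpha\ge b^{-2}\ip\sigma{s'}/\|s'\|$, which proves the claim.
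\end{proof}

\subsection{Analysis of the Algorithm}
We use the following assumptions, stated for a unitarily invariant norm.
\begin{enumerate}
\item[(A1)] \textbf{Descent inequality:} $f(W+Y)\le f(W)+\ip{\nabla f(W)}Y+\frac L2\|Y\|^2$ for all $W,Y$.
\item[(A2)] \textbf{Positive shifted loss:} $f_*+\kappa>0$.
\item[(A3)] \textbf{PL condition:} $\frac12\|\nabla f(W)\|_*^2\ge\mu(f(W)-f_*)$ for all $W$, with $\mu>0$.
\end{enumerate}
The assumptions of \cite{spec} imply these for the Frobenius norm. Minimizing (A1) over $Y$ gives
\begin{equation}\label{eq:self}
\|\nabla f(W)\|_*^2\le2L(f(W)-f_*).
\end{equation}

We first measure how far the auxiliary variables lag behind the loss. Related lower bounds and exactness results for other RSAV schemes appear in \cite{ersav,pbsav}.

\begin{lemma}[Lag of the auxiliary variables]\label{lem:lag}
Assume (A2) and put $\Delta_i^k=(E^k)^2-(r_i^k)^2$. Then $0<\tilde r_i\le r_i^k\le E^k$, and
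\begin{gather}
r_i^k-\tilde r_i=\frac{s_i\sigma_i}{2E^k},\qquad
r_i^k-r_i^{k+1}\ge(1-\psi)\,\frac{\tilde r_i}{r_i^k}\,\frac{s_i\sigma_i}{2E^k},\label{eq:drop}\\
\Delta_i^{k+1}\le\max\bigl\{0,\ \Delta_i^k+(1-\psi)s_i\sigma_i-(f_k-f_{k+1})\bigr\}.\label{eq:lag}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:relax}, $\min\{E^{k+1},\tilde r_i\}\le r_i^{k+1}\le E^{k+1}$. This gives the first claim by induction. The identity in \eqref{eq:drop} is a rearrangement of \eqref{eq:step}. It shows that $D_i=s_i\sigma_i\tilde r_i/E^k\le s_i\sigma_i$, so \eqref{eq:relax} gives \eqref{eq:lag}. Finally,
\[
(1-\psi)D_i\le(r_i^k)^2-(r_i^{k+1})^2\le2r_i^k(r_i^k-r_i^{k+1}).\qedhere
\]
\end{proof}

\begin{theorem}[Uniform alignment for the original step rule]\label{thm:fixed}
Assume (A1) in the Frobenius norm and (A2). Let $1\le q\le d$ and $\tau\in(0,2)$, and suppose that
\[
\nu^2:=1-\frac{(\tau-2\psi)_+}{2-\tau}\cdot\frac{f_0-f_*}{f_*+\kappa}>0 .
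\]
Along any SpecMuon iteration with rank budget $q$ that obeys \eqref{eq:rule}, every step with $G^k\ne0$ satisfies
\[
c_0\ge\underline c:=\frac{\nu^2}{\max\{q,d/q\}+2\tau},\qquad
f_k-f_{k+1}\ge\frac{\tau(2-\tau)\underline c}{2L}\|G^k\|_F^2 .
\]
Hence $G^k\to0$. Under (A3), $f_{k+1}-f_*\le(1-\tau(2-\tau)\underline c\,\mu/L)(f_k-f_*)$.
\end{theorem}

\begin{proof}
By \eqref{eq:rule} and (A1),
\begin{equation}\label{eq:dec}
P=\frac{\tau c_0}L\|G^k\|_F^2,\qquad f_k-f_{k+1}\ge\Bigl(1-\frac\tau2\Bigr)P .
\end{equation}
Since $s_i\sigma_i\le P$, \eqref{eq:lag} gives $\Delta_i^k\le\frac{(\tau-2\psi)_+}{2-\tau}(f_0-f_k)$. Thus $r_i^k\ge\nu E^k$. Next, \eqref{eq:drop}, \eqref{eq:dec} and \eqref{eq:self} give $r_i^k-\tilde r_i\le P/(2E^k)\le\tau c_0E^k$. Every retained mode therefore satisfies
\[
\eta(\nu-\tau c_0)_+\le s_i\le\eta .
\]
From $\sigma_i\le\sigma_q+(\sigma_i-\sigma_q)_+$ we obtain
\[
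\|G^k\|_F\le\sqrt d\,\sigma_q+\sum_{i\le q}(\sigma_i-\sigma_q)\le\max\{1,\sqrt d/q\}\,\|G^k\|_{(q)} .
\]
Combining the last two displays,
\[
c_0\ge(\nu-\tau c_0)_+^2\,\frac{\|G^k\|_{(q)}^2}{q\|G^k\|_F^2}\ge\frac{\nu^2-2\tau c_0}{\max\{q,d/q\}} .
\]
Hence $c_0\ge\underline c$, and the other claims follow from \eqref{eq:dec}.
\end{proof}

\begin{remark}
For $\tau\le2\psi$ we have $\nu=1$. With the value $\psi=0.95$ suggested in \cite{spec}, this covers $\tau\le1.9$. Larger $\tau$ are covered when $\kappa$ is large.

If $\tau\le\min\{1,2\psi\}$, then \eqref{eq:rule} always has a solution. Indeed, $L\|s\|_2^2<\tau P$ for small $\eta$. As $\eta\to\infty$, each retained mode has $Ls_i\to2L(E^k)^2/\sigma_i>\sigma_i$ by \eqref{eq:self}, so the inequality is eventually reversed.
\end{remark}

Every fixed rank loses a factor of at least order $\sqrt d$ in Theorem~\ref{thm:fixed}. The main theorem removes this loss.

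\begin{theorem}[Convergence and linear rate in every unitarily invariant norm]\label{thm:main}
Run Algorithm~\ref{alg} under (A2). Let $\|\cdot\|$ be any unitarily invariant norm in which (A1) holds, and let $\Gamma$ be the distortion of $\Pi$ in that norm. Put
\[
\beta=\frac{f_0-f_*}{f_0+\kappa}<1,\qquad
\Lambda=b(1+\beta)\Gamma+\beta,\qquad
\chi=\max_{\pi\in\Pi}\Bigl|\log_b\frac{b(1+\beta)L\|\pi\|^2}{\lambda_0}\Bigr| .
\]
Until the method stops at a stationary point, the following hold.
\begin{enumerate}
\item[(i)] The loss decreases at each iteration, and $r_i^k=E^k$ for all $i$ and $k$.
\item[(ii)] The first $k$ iterations use at most $bk+M\chi$ trials.
\item[(iii)] For $k\ge k_0:=M\chi/(b-1)$ we have $f_k-f_{k+1}\ge\|G^k\|_*^2/(2\Lambda L)$. In particular, $G^k\to0$.
\item[(iv)] If (A3) holds in the same norm, then $W^k$ converges to a minimizer, and
\[
f_{k+1}-f_*\le(1-\rho)(f_k-f_*)\quad\text{for }k\ge k_0,\qquad\rho=\frac{\mu}{\Lambda L}.
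\]
\end{enumerate}
If $\lambda_0\le L\|\one_1\|^2$, one may take $k_0=0$.
\end{theorem}

\begin{proof}
Suppose inductively that $f_k\le f_0$ and $r_i^k=E^k$ for all $i$. Write $E=E^k$ and $G=G^k$. The ratio $(f-f_*)/(f+\kappa)$ increases with $f$, so \eqref{eq:self} gives
\begin{equation}\label{eq:beta}
\|G\|_*^2\le2\beta LE^2 .
\end{equation}
Consider a trial with profile $\pi$, and put $t=\lambda_\pi/(L\|\pi\|^2)$. We have $\sum_i\eta_i\sigma_i=A$ and $s_i=\eta_i/(1+\eta_i\sigma_i/(2E^2))$. With (F1), (F2) and \eqref{eq:beta}, this yields
\begin{equation}\label{eq:trial}
\frac1P\le\frac1A+\frac1{2E^2},\qquad L\|s\|^2\le\frac At,\qquad A\le\frac{\|G\|_*^2}{Lt}\le\frac{2\beta E^2}t .
\end{equation}
If the trial is rejected, (A1) forces $L\|s\|^2>P$. Then
\[
t<\frac AP\le1+\frac A{2E^2}\le1+\frac\beta t,
\]
and hence $t<1+\beta$. So no estimate is ever raised beyond $\bar\lambda_\pi:=b(1+\beta)L\|\pi\|^2$, and the inner loop terminates.

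The accepted trial satisfies $(1-\psi)s_i\sigma_i\le P/2\le f_k-f_{k+1}$. By \eqref{eq:lag}, $r_i^{k+1}=E^{k+1}$. This completes the induction and proves (i). It also shows that, throughout iteration $k$,
\begin{equation}\label{eq:lam}
\lambda_\pi\le\max\bigl\{\bar\lambda_\pi,\ b^{-(b-1)k/M}\lambda_0\bigr\}\qquad(\pi\in\Pi).
\end{equation}

After $k$ iterations, the number of rejections is $(b-1)k+\sum_\pi\log_b(\lambda_\pi/\lambda_0)$. By \eqref{eq:lam} this is at most $(b-1)k+M\chi$, which proves (ii).

If $k\ge M\chi/(b-1)$, or if $\lambda_0\le L\|\one_1\|^2$, then \eqref{eq:lam} gives $\lambda_\pi\le\bar\lambda_\pi$ for \emph{all} profiles. The accepted profile maximizes $A$, so \eqref{eq:dist} gives $A\ge\|G\|_*^2/(b(1+\beta)\Gamma L)$. By \eqref{eq:trial} and \eqref{eq:beta}, $1/P\le\Lambda L/\|G\|_*^2$. The acceptance test now gives (iii), and (A3) gives the rate in (iv).

Finally, $P\le2(f_k-f_*)\to0$ and $E^2\ge f_*+\kappa$. By \eqref{eq:trial}, $A\le2P$ for large $k$. The step then has spectral norm at most $\eta_1\le A/\sigma_1\le4(f_k-f_*)/\sigma_1$. By (A3) and the equivalence of norms, this is $O(\sqrt{f_k-f_*})$. The steps are therefore summable, and $W^k$ converges to a minimizer.
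\end{proof}

\begin{corollary}[Explicit rates]\label{cor:main}
The following choices depend neither on the norm nor on $L$ and $\mu$.
\begin{enumerate}
\item[(i)] Let $0<\varepsilon\le1$, $b=1+\varepsilon$ and $\Pi=\Pi_{b,J}$, and take $\kappa$ so large that $\beta\le\varepsilon$. Then
\[
M\le2d^{1/\varepsilon},\qquad\rho\ge(1+\varepsilon)^{-7}\,\frac\mu L .
\]
\item[(ii)] For $b=2$, $\Pi=\Pi_{2,J}$ and any admissible $\kappa$, we have $M\le2d$ and $\rho\ge\mu/(65L)$.
\item[(iii)] For $b=2$ and $\Pi=\Pi_{\rm flat}$, we have $M\le1+\log d$ and $\rho\ge\mu/((4M^2+1)L)$. In the Frobenius norm, $\rho\ge\mu/((8M+1)L)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Insert Lemma~\ref{lem:dict} into Theorem~\ref{thm:main}. In (i), use $\log(1+\varepsilon)\ge\varepsilon$ and $\Lambda\le(1+\varepsilon)^6+\varepsilon$.
\end{proof}

\begin{remark}\label{rem:chi}
For a nonnegative loss, $\kappa>f_0/\varepsilon$ suffices in (i). The value $\mu/L$ is the best that \eqref{eq:dec} can give, and there it requires $\tau=c_0=1$. In (i) and (ii) the dimension enters the bounds only through the one-time cost $M\chi$. Since $\|\one_1\|\le\|\pi\|\le d\|\one_1\|$,
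\[
\chi\le\log_b(4d^2)+\bigl|\log_b(L\|\one_1\|^2/\lambda_0)\bigr| .
\]
\end{remark}

\section{Examples and Lower Bounds}

\subsection{Toy example: a loss that no Schatten norm fits}
Let $d$ be a perfect square, $N(W)^2=\|W\|_{S_4}^2+d^{-1/4}\|W\|_F^2$ and $f=\frac12N^2$. In the norm $N$, (A1) holds with $L=3$ by (F3). Condition (A3) holds with $\mu=1$, because $\ip{\nabla f(W)}W=N(W)^2$. Corollary~\ref{cor:main} gives a rate arbitrarily close to $1/3$.

Now let $L$ and $\mu$ be constants for a Schatten norm $S_p$, $1\le p\le\infty$. Let $Y$ have singular values $\one_q$, so that $\nabla f(Y)=N(Y)^2Y/q$. Applying (A1) at $W=0$ and (A3) at $Y$ gives
\[
\mu\le\gamma_q\le L,\qquad\gamma_q:=q^{-2/p}\bigl(q^{1/2}+d^{-1/4}q\bigr).
\]
Hence $L/\mu\ge\sqrt{\gamma_1\gamma_d}/\gamma_{\sqrt d}\ge d^{1/8}/2$. On this loss, our guarantee exceeds the steepest-descent guarantee of every Schatten norm by a power of $d$.

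\subsection{Sharpness for the original step rule}

\begin{theorem}[The rank dependence is sharp]\label{thm:sharp}
Let $f=\frac12\|W\|_F^2$, $L=\mu=\tau=1$ and $\psi\ge\frac12$. Consider SpecMuon with rank budget $q$ and rule \eqref{eq:rule}. From some initial point, $f_k\ge(1-kq/d)f_0$ for all $k$. If $q\ge5$, then from another initial point $f_k\ge(1-4/q)^kf_0$ for all $k$.
\end{theorem}

\begin{proof}
First let all singular values of $W^0$ equal one. Since $W^k-W^0$ has rank at most $kq$, the first claim follows from the Eckart--Young theorem.

Next let $W$ have rank $q$, with $0<\sigma_2=\dots=\sigma_q\le\sigma_1/(q-1)$. Since $\nu=1$, all $r_i^k$ equal $E^k$, and so $s_1\le s_2=\dots=s_q$. Rule \eqref{eq:rule} reads
\[
(\sigma_1-s_1)s_1+(q-1)(\sigma_2-s_2)s_2=0 .
\]
The two differences cannot both vanish, because $\sigma_1>\sigma_2$. Thus $0<|\sigma_2-s_2|\le|\sigma_1-s_1|/(q-1)$, and the next iterate has the same form. Chebyshev's sum inequality gives $P\le\frac1q\sum_i\sigma_i\sum_is_i\le2\sigma_1\|s\|_2/\sqrt q$. Hence $c_0\le4/q$, and for this loss $f_{k+1}=(1-c_0)f_k$.
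\end{proof}

The next result shows that the conclusion $G^k\to0$ of \cite{spec} needs a condition on the parameters.

\begin{theorem}[Stalling]\label{thm:stall}
Let $4\psi<\tau<2$ and $\kappa>0$. There are a PL loss on $\mathbb R^{2\times2}$, with $1$-Lipschitz gradient and $f_*=0$, and an initial point with the following property. For $q=2$ and $L=1$, rule \eqref{eq:rule} is solvable at every step, and $\inf_k\|G^k\|_F>0$.
\end{theorem}

\begin{proof}
Write $x=W_{11}$ and $y=W_{22}$. Choose $4\psi/\tau<\omega<1$ and set $v(x)=1-\omega\operatorname{dist}(x,\tau\mathbb Z)$. This function has minimum $v_0>0$ and mean $\bar v=1-\omega\tau/4<1-\psi$. Fix $1<\theta<(1-\psi)/\bar v$, and put
\[
c_1=\tfrac12(1-1/\theta)^2,\qquad c=(1-\psi)v_0c_1/16 .
\]
For a large integer $N$, let $g$ be the even $C^1$ function with $g(0)=0$ whose derivative is linear on $[-2,2]$, equals $v$ on $[2,N\tau]$, and has slope $\frac12$ beyond $N\tau$. Then $g'$ has Lipschitz constant less than $1$. Also $\inf_{x\neq0}g'(x)/x>0$, so $g$ is PL.

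\emph{First phase.} Start from $\operatorname{diag}(N\tau,0)$ with the loss $g(x)$. Only the first mode is retained, and $r_2^k=E^k$. While $r_1^k\ge cE^0$, the rule is solvable with $\sigma_1=1$ and $s_1=\tau$. Each such step gives $E^k-E^{k+1}=\bar v\tau/(E^k+E^{k+1})$.

As $N\to\infty$, the ratios $\tilde r_1/r_1^k$ and $E^{k+1}/E^k$ tend to one uniformly in this phase. For large $N$, \eqref{eq:drop} therefore gives $r_1^k-r_1^{k+1}\ge\theta(E^k-E^{k+1})$. The phase ends at a first index $k_1$ with $r_1^{k_1}<cE^0$. Summing gives $E^{k_1}\ge(1-1/\theta)E^0$. Since $g(x)\le x$ on $[2,N\tau]$, we obtain $\bar x:=x^{k_1}\ge c_1(E^0)^2$ for large $N$.

\emph{Second phase.} Let $\phi$ be smooth, with $0\le\phi\le1$, and positive exactly on $(\bar x/3,\bar x+\tau/2)$. Define
\[
f(W)=g(x)+\epsilon\,\phi(x)\arctan y .
\]
For small $\epsilon>0$, this loss has minimum zero and a $1$-Lipschitz gradient. It is PL, because where $\phi>0$ it is bounded and $\partial_xf\ge v_0/2$. The first $k_1$ steps are unchanged.

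We show by induction that $x^k\in[\bar x/2,\bar x]$ for all $k\ge k_1$. In this range $E^k$ is large, $\|G^k\|_F\le2$, and
\[
\sigma_1=\partial_xf\ge v_0/2,\qquad0<\sigma_2=\partial_yf\le\epsilon/(1+y^2).
\]
Any step obeying \eqref{eq:rule} has $\|s\|_2\le4$, and $y$ decreases from $0$. So the sum of $s_2\sigma_2$ over all steps taken is at most $\epsilon(4+\int_0^\infty(1+y^2)^{-1}dy)\le6\epsilon$. By \eqref{eq:lag}, $\Delta_2^k\le6\epsilon$.

Consequently $s_2\to2E^kr_2^k/\sigma_2>4$ as $\eta\to\infty$. Thus $\|s\|_2^2-\tau P$ changes sign, and the rule is solvable. Every solution has $\tilde r_2\ge E^k/2$ by \eqref{eq:drop}. Hence $\eta\le8$ and $\tilde r_1\ge r_1^k/2$. Now \eqref{eq:drop} gives
\[
r_1^k-r_1^{k+1}\ge\frac{(1-\psi)v_0}{8E^0}\,s_1 .
\]
The total displacement of $x$ after time $k_1$ is therefore at most $8c(E^0)^2/((1-\psi)v_0)\le\bar x/2$. This closes the induction, and $\|G^k\|_F\ge v_0/2$ for all $k$.
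\end{proof}

\subsection{The price of not knowing the norm}
A \emph{deterministic first-order method} chooses each query point from the values and gradients at the earlier ones. Here it may also know $L$, $\mu$ and $f_*$. If the norm is known, steepest descent halves the gap in $O(L/\mu)$ queries.

\begin{theorem}[Lower bound for all deterministic methods]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $d\ge4$ and $K\ge\log d\ge C(\log K)^3$, and put $\mu=1/576$ and $L=K\mu$. For every deterministic first-order method, there are a unitarily invariant norm with $1/d\le\|\one_1\|\le1$ and a $C^1$ loss with $f_*=0$ satisfying (A1) and (A3), such that the queries $W^1,W^2,\dots$ obey
\[
f(W^a)>\tfrac12f(W^1)\qquad\text{for all }a\le cK\,\frac{(\log d)^2}{(\log K)^6}.
\]
\end{theorem}

Step~1 of the proof adapts the resisting oracle of Guzm\'an and Nemirovski \cite{gn}. Steps~2--4 choose the norm after the queries are known, and build a better conditioned loss that gives the same answers.

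\begin{proof}
By translation, assume $W^1=0$. Set
\[
p=2\lceil2\log K\rceil,\quad B=2\Bigl\lfloor\frac{\log d}{24\log K}\Bigr\rfloor,\quad R=\frac L{30p},\quad T=\Bigl\lfloor\frac{RB^2}{5000p^3}\Bigr\rfloor,\quad\delta=\frac1{4T}.
\]
For large $C$ we have $R\ge4$, $40p\le B\le K$, $1\le T\le K^3$ and $TB\le2^p$. Also $T\ge cK(\log d)^2/(\log K)^6$, so it suffices to treat $T$ queries.

Choose disjoint sets $I_{tj}\subset\{1,\dots,d\}$ of size $n_j=(2TB^2)^j$, for $1\le t\le T$ and $1\le j\le B$. They fit, since $T\sum_jn_j\le(2TB^2)^{B+1}\le K^{12B}\le d$. Define the linear forms
\[
x_{tj}(W)=\frac{B^j}{n_j}\sum_{i\in I_{tj}}W_{ii},\qquad z_t(W)=\frac1B\sum_{j=1}^Bx_{tj}(W).
\]
We call $t$ the row and $j$ the level.

\emph{Step 1: the answers.} For $y,v\in\mathbb R^T$, let $|y|^2=\|y\|_1^2+\delta\|y\|_{p'}^2$ and
\[
g(v)=\max\{\ip yv:y\ge0,\ |y|\le1\},\qquad
H(v)=\tfrac12g(v)^2=\max_{y\ge0}\bigl\{\ip yv-\tfrac12|y|^2\bigr\}.
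\]
The function $g$ is $1$-Lipschitz in $\ell_\infty$. By (F3), $H$ is the conjugate of a $\delta/p$-strongly convex function in $\ell_{p'}$. It is therefore $p/\delta$-smooth in $\ell_p$, and $16pT$-smooth in $\ell_\infty$.

Suppose that $v_{\max}:=\max_tv_t>0$. Then $v_{\max}^2/(1+\delta)\le2H(v)\le v_{\max}^2$. The maximizer $y=\nabla H(v)$ is nonzero and satisfies
\[
v_t\le\|y\|_1+\delta\|y\|_{p'}^{2-p'}y_t^{p'-1},\qquad\text{with equality if }y_t>0 .
\]
Thus $v_{\max}\le(1+\delta)\|y\|_1$, and $y_t>0$ implies $v_t>\|y\|_1$. Hence
\begin{equation}\label{eq:local}
y_t=0\qquad\text{whenever }v_t\le v_{\max}/(1+\delta).
\end{equation}

At query $a$, choose among the unused rows one with the largest $|z_t(W^a)|$. Relabel it as row $a$, and choose $\epsilon_a=\pm1$ with $\epsilon_az_a(W^a)\ge0$. Put
\[
v_t(W)=(1+\delta)^{-t}\bigl(1+\epsilon_tz_t(W)\bigr),\qquad h(W)=H(v(W)).
\]
Whatever the later choices are, $v_t(W^a)\le v_a(W^a)/(1+\delta)$ for $t>a$. By \eqref{eq:local}, $h(W^a)$ and $\nabla h(W^a)$ depend only on the first $a$ choices. We return these as the answers. The bounds on $H$ give
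\begin{equation}\label{eq:slow}
h(W^a)\ge(1+\delta)^{-2T}h(0)>\tfrac12h(0)\qquad(a\le T).
\end{equation}

\emph{Step 2: the norm.} For each difference $Y=W^{a'}-W^a$ of two queries and each row $t$, mark a set of $3p$ levels with the largest values of $|x_{tj}(Y)|$. There are at most $T^3$ marked sets. A uniformly random set of $B/2$ levels contains a given marked set with probability at most $2^{-3p}<T^{-3}$. So some set $S$ of $B/2$ levels contains none of them.

Let $\theta_j=1$ for $j\in S$ and $\theta_j=1/B$ otherwise. Define
\[
\|W\|=\max_j\frac{B^j\,\|W\|_{(n_j)}}{n_j\theta_j}.
\]
This norm is unitarily invariant, and $1/d\le\|\one_1\|\le1$. A sum of $n_j$ diagonal entries is at most $\|W\|_{(n_j)}$ in absolute value, so $|x_{tj}(W)|\le\theta_j\|W\|$.

Let $U$ be the diagonal matrix with entries $\epsilon_tB^{-j}$ on $I_{tj}$ for $j\in S$, and zeros elsewhere. Its entries at levels $\ge j$ have size at most $\theta_jB^{-j}$. The sizes of its entries at levels $<j$ add up to at most $T\sum_{i<j}(2TB)^i\le n_jB^{-j-1}$. Therefore
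\[
\|U\|\le2,\qquad z_t(U)=\epsilon_t/2 .
\]

Fix $j_0\in S$. Let $\varrho(Y)$ be the $\ell_p$ norm of the $T\times B$ array with entries $x_{tj}(Y)-x_{tj_0}(Y)$ for $j\in S$, and $Bx_{tj}(Y)$ for $j\notin S$. This seminorm satisfies $\varrho(U)=0$ and $\varrho(Y)\le4\|Y\|$.

Let $Y$ be a difference of queries, and fix a row. Its marked set contains a level outside $S$, so every unmarked entry has size at most $\varrho(Y)/B$. Some level in $S$ is unmarked, since $|S|>3p$. So every entry has size at most $3\varrho(Y)$. Averaging over the levels gives
\begin{equation}\label{eq:generic}
\|z(Y)\|_\infty\le\frac{12p}B\,\varrho(Y)\qquad\text{for }Y=W^{a'}-W^a .
\end{equation}

\emph{Step 3: one piece for each query.} Let $g_a=g(v(W^a))>0$, and let $y^a$ be the maximizer defining $g_a$. Then $|y^a|=1$ and $\nabla H(v(W^a))=g_ay^a$. The affine function $\ell_a(W)=\ip{y^a}{v(W)}$ has directional derivatives
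\[
|\partial_Y\ell_a|\le\|z(Y)\|_\infty\le\|Y\|,\qquad\partial_U\ell_a\ge\tfrac12(1+\delta)^{-T-1/2}\ge\tfrac13 .
\]
Define
\[
N_a=\sqrt{\ell_a^2+R^2\varrho(\,\cdot-W^a)^2},\qquad
\Psi_a=\Bigl(1-\frac1R\Bigr)\ell_a+\frac{N_a}R,\qquad
\varphi_a=\tfrac12(\Psi_a)_+^2 .
\]
The function $\Psi_a$ is convex and Lipschitz, and $\Psi_a\le N_a$. It is $C^1$ where it is positive, so $\varphi_a$ is $C^1$. At $W^a$, the functions $\varphi_a$ and $h$ have the same value and gradient. Where $\Psi_a>0$,
\begin{equation}\label{eq:slope}
\partial_U\Psi_a\ge(1-2/R)\,\partial_U\ell_a\ge\tfrac16 .
\end{equation}

Restrict to a line with direction $Y$, where $\|Y\|=1$. Along it, $\varrho^2$ is smooth: $p$ is even, and $\varrho^2$ is quadratic on any line on which it has a zero. Where $\Psi_a>0$ we have $|\Psi_a'|\le5$, and by (F3),
\[
0\le N_aN_a''\le\bigl(\tfrac12N_a^2\bigr)''\le1+16R^2(p-1).
\]
So $\varphi_a''\le25+16Rp\le20Rp$ there. The rest of the line is an interval on which $\varphi_a=0$. Thus $\varphi_a$ satisfies (A1) with constant $20Rp$.

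Now let $Y=W^{a'}-W^a$. If $\varrho(Y)=0$, then $z(Y)=0$ by \eqref{eq:generic}, and $\varphi_a=\varphi_{a'}$. Otherwise we claim that
\begin{equation}\label{eq:sep}
\varphi_a(W^{a'})>\varphi_{a'}(W^{a'}).
\end{equation}
Put $\ell=\ell_a(W^{a'})$, $u=g_{a'}-\ell$ and $\zeta=\|z(Y)\|_\infty$. Then $0\le u\le2\zeta$. The smoothness of $H$ gives
\[
g_{a'}^2\le2g_a\ell-g_a^2+16pT\zeta^2\le\ell^2+16pT\zeta^2,
\]
so $2\ell u\le16pT\zeta^2$. By \eqref{eq:generic} and the choice of the parameters,
\[
\frac{2\ell u}R+u^2\le\Bigl(\frac{16pT}R+4\Bigr)\frac{144p^2}{B^2}\varrho(Y)^2
\le\Bigl(\frac{2304}{5000}+\frac{576}{1600}\Bigr)\varrho(Y)^2<\varrho(Y)^2 .
\]
Hence $N_a(W^{a'})>\ell+Ru$. This means $\Psi_a(W^{a'})>g_{a'}$, which is \eqref{eq:sep}.

\emph{Step 4: gluing.} Discard repeated pieces. Let the $\omega_a$ be independent and uniform on $[1-\epsilon,1+\epsilon]$, and define the nonrandom function
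\[
f(W)=\mathbb E\,\min_a\omega_a\varphi_a(W).
\]
By \eqref{eq:sep}, for small $\epsilon\in(0,\frac12]$ we have $f=\varphi_a$ near each $W^a$. So $f$ reproduces all answers. Also $f\ge0$, and $f(W^a-tU)=0$ for large $t$. Hence $f_*=0$.

Suppose all pieces are positive at $W$. Then the minimizing index $\hat a$ is almost surely unique. By dominated convergence, $f$ is $C^1$ near $W$, with $\nabla f(W)=\mathbb E[\omega_{\hat a}\nabla\varphi_{\hat a}(W)]$. Bounding the minimum at $W+Y$ by the piece $\hat a$ gives (A1) at $W$, with constant $30Rp=L$.

If some piece vanishes at $W$, then $0\le f(W+Y)\le\frac L2\|Y\|^2$. So $\nabla f(W)=0$ and (A1) again holds. Continuity of $\nabla f$ at such points follows from \eqref{eq:self}.

Finally, $f\le\min_a\varphi_a$. Where $f>0$, \eqref{eq:slope} gives
\[
2\|\nabla f\|_*\ge\partial_Uf\ge\tfrac1{12}\min_a\Psi_a\ge\tfrac1{12}\sqrt{2f}.
\]
This is (A3) with $\mu=1/576$. The theorem now follows from \eqref{eq:slow}.
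\end{proof}

\begin{corollary}[Minimax complexity]\label{cor:minimax}
On the class of norms and losses in Theorem~\ref{thm:lower}, let $\mathcal N$ be the least worst-case number of queries with which a deterministic method halves the gap. Then, for absolute constants $c,C'>0$,
\[
cK\,\frac{(\log d)^2}{(\log K)^6}\le\mathcal N\le C'K\,\frac{(\log d)^2}{(\log K)^2}.
\]
With $\Pi_{\rm flat}$, $b=2$ and $\lambda_0=L$, Algorithm~\ref{alg} needs $O(K(\log d)^2)$ queries.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Take $b=2$, $\kappa=1$ and $\lambda_0=L$, so that $\chi=O(\log d)$ by Remark~\ref{rem:chi}. By Theorem~\ref{thm:main}, $O(\Gamma K+M\log d)$ queries suffice. Apply Lemma~\ref{lem:dict}(ii) with $w=\lfloor\frac12\log K\rfloor$ for the upper bound on $\mathcal N$, and Lemma~\ref{lem:dict}(i) for the last claim.
\end{proof}

\begin{remark}
For $K=\log d$, adapting only the rank and the step of SpecMuon is thus optimal up to a factor $O((\log\log d)^6)$.

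Moreover, a dimension-free rate must come with a large one-time cost. Suppose a deterministic method always halves the gap within $C_0K+A(d)$ queries. Apply Theorem~\ref{thm:lower} with $\log K=c'(\log d)^{1/3}$, where $c'$ is small in terms of $C_0$. This gives $A(d)\ge2^{c'(\log d)^{1/3}}$ for large $d$. So the cost in Corollary~\ref{cor:main}(i)--(ii) cannot be made polylogarithmic.
\end{remark}

\section{Conclusion and Future Work}
We determined the worst-case order of the alignment factor in the SpecMuon convergence theorem, and then removed it by adapting the mode-wise step parameters. The adaptive method decreases the true loss at every iteration and keeps each auxiliary variable exact. It attains the steepest-descent rate of the best unitarily invariant norm up to a factor arbitrarily close to one. Over short runs, its variants are nearly minimax optimal.

Several questions remain. For the original rule, we do not settle the range $2\psi<\tau\le4\psi$ with a small shift. The bounds in Corollary~\ref{cor:minimax} differ by $(\log K)^4$. Theorem~\ref{thm:lower} concerns deterministic methods under the one-sided inequality (A1), and randomization, convexity or a Lipschitz gradient might lower the price of adaptation. Momentum, stochastic gradients and inexact decompositions are not covered, and the method has not been tested numerically.

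\end{document}
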